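# From Inconsistent Binary Classifiers to Probability Distributions, with No Loss in the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-optimal binary classifiers determine multiclass probabilities through the prevalence at which they switch class. Trained classifiers, however, need not be optimal, monotone, or consistent with one another. We ask how much of a distribution on $K$ classes can still be recovered, and at what cost. We construct a reduction that turns arbitrary hard binary classifiers into a probability evaluator and a sampler. Their total variation error is at most a universal constant times the average excess binary error, plus any prescribed $\varepsilon$, and they use $O(\log(K/\varepsilon))$ classifier calls. The same reduction bounds the squared Hellinger distance in terms of the excess squared loss. Neither these distances nor the cost of evaluation can be improved beyond constant factors. We then take the classes to be strings of $n$ bits and allow only two kinds of binary problem: predicting the next bit, and telling real prefixes from generated ones. If the average error $\delta$ on these problems is below a threshold of order $1/\log^2 n$, a backtracking sampler with $O(n)$ expected calls has total variation error at most $24\delta$. Ordinary autoregressive sampling can have error of order $\min(1,n\delta)$.

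## 1. Introduction

Uncertainty quantification (UQ) requires a probability distribution, whereas a classifier supplies decisions. Patrone and Kearsley [1] studied when the two carry the same information. They showed that pairwise Bayes classifiers, indexed by prevalence, determine the multiclass probabilities. They also identified monotonicity, self-consistency, and normalizability as the properties behind this correspondence, and they observed that trained networks violate the first two. This leaves three questions: (i) do imperfect classifiers still determine a distribution close to the true one; (ii) must their errors be amplified as the number $K$ of classes grows; and (iii) can the distribution be used when $K$ is too large to list the classes?

The difficulty is that many binary answers must be combined. A tree with $n=\log_2K$ levels, each wrong by $\delta$, can misplace a fraction $1-(1-\delta)^n$ of the probability. Output codes control the squared error of the individual probabilities, but this says little about the distribution. For example, the uniform laws on two disjoint halves of the classes are at squared Euclidean distance $4/K$. UQ calls for total variation, which controls the probability of every event.

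The purpose of this manuscript is to show that no amplification is necessary, even in total variation and in logarithmic time. Theorem 1 proves this for hard classifiers, with no assumption on their quality or consistency. Theorem 2 proves it for autoregressive generation, using only prefix-based binary problems, when the error is below an inverse polylogarithmic threshold in $n$.

Three ideas organize the analysis. First, a class-switching point can be found adaptively so that a constant fraction of all answers vouch for it. Second, each class can be given a random arc of a circle, so that one binary classifier compares all $K$ probabilities with their own thresholds. Third, real and generated strings that fail to match can be sent back together, so that later predictors train on the probability that was misplaced.

Our results are reductions, and this limits their scope. They bound the error of the distribution by the population error on the binary problems that we create. They do not assert that a particular learner will solve those problems well.

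Some history is useful here. Langford and Zadrozny [2] recovered a binary probability from hard classifiers, with absolute error of the order of the square root of the excess classification error. For $K$ classes and binary regressors, output codes amplify the squared error of each probability by a factor $4$ using order $K$ calls [3]. Trees amplify it by $(\log_2K)^2$ using $\log_2K$ calls [4]; see also [5]. Langford [6] asked for a constant factor in logarithmic time, again for the squared error of a single probability. Error-correcting tournaments [7] have a constant factor and logarithmic cost, but return only a most likely class. Pairwise coupling [8, 9] reconciles inconsistent one-versus-one estimates. We know of no published reduction that controls the whole distribution with a constant factor at polylogarithmic cost. The techniques that we borrow are credited where they appear.

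Section 2 states the results. Section 3 treats two classes. Section 4 proves Theorem 1 and its optimality. Section 5 proves Theorem 2 and then returns to the pairwise classifiers of [1]. Section 6 discusses limitations and open directions.

### 1.1. On Notation and Conventions

- The input is $r$, the classes are $y\in\{0,\dots,K-1\}$, and $p(y)=\Pr[y\mid r]$. We usually fix $r$ and omit it. Our bounds are linear, so they can be averaged over $r$.
- We write $A\lesssim A'$ if $A\le CA'$ for a universal constant $C$.
- A classifier call, a real arithmetic operation (including reduction modulo $1$), and a uniform random draw each cost one unit. Features are passed by reference.
- For nonnegative vectors and $1\le s\le2$, with $0/0=0$, let
$$D_s(p,p')=\sum_y\frac{|p(y)-p'(y)|^s}{(p(y)+p'(y))^{s-1}}.$$
Each summand is jointly convex, homogeneous of degree one, and at most $p(y)+p'(y)$. In particular, $D_s$ obeys the data-processing inequality. For distributions $D_1=2\,\mathrm{TV}$, and $D_2$ lies between $H^2=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ and $2H^2$.

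## 2. Global Perspective on Reductions

### 2.1. Overview: what does it mean to obtain a distribution from classifiers?

We use the standard notion of an adaptive learning reduction [10].

**Definition 1.** A **reduction** is a finite sequence of stages with weights summing to one. At each stage, a randomized rule converts a labeled example $(r,y)$ into a binary example $(\phi,b)$, where the feature $\phi$ records $r$ and the stage. A **classifier** is any measurable map $B$ from features to $\{0,1\}$. The rule for a stage may call $B$ only on features of earlier stages, so the stages can be trained in order.

We read $B=1$ as "yes." A rule that has nothing to emit produces a dummy feature with label $0$.

**Definition 2.** Draw a stage according to its weight and $y$ according to $p$, and let $\eta(\phi)=\Pr[b=1\mid\phi]$. The **error margin** $M(\phi)$ equals $|2\eta(\phi)-1|$ if $B(\phi)$ is the less likely label, and $0$ otherwise. The **regret** is $\mathrm{reg}_s=\mathbb E\,M(\phi)^s$.

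Thus $\mathrm{reg}_1$ is the error rate of $B$ minus the Bayes error rate. If $B$ thresholds a regressor $g$ at $1/2$, then $M\le2|g-\eta|$. In that case $\mathrm{reg}_2$ is at most four times the excess squared loss of $g$.

**Theorem 1.** *There are universal constants $C,c>0$ with the following property. For every $K\ge2$ and $\varepsilon\in(0,1/2)$, there is a reduction such that, for all $p$, all $B$, and all $s\in[1,2]$:*

*I. A randomized evaluator takes a class $y$ and returns $\hat p(y)\ge0$, with*
$$\mathbb E\,D_s(p,\hat p)\le C\,\mathrm{reg}_s+\varepsilon .$$

*II. A sampling trial returns a class or nothing. The law $\check p$ of the class, given that one is returned, satisfies*
$$D_s(p,\check p)\le C\,\mathrm{reg}_s+\varepsilon .$$
*A class is returned with probability at least $c$ whenever this bound is at most $1$.*

*III. Forming a training example, evaluating $\hat p(y)$, and running a trial each cost $O(\log(K/\varepsilon))$.*

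If no trial can return a class, we let $\check p$ be any distribution. The case $s=1$ is linear in the excess classification error, with no square root.

The binary problems behind Theorem 1 use hashing. Our second result avoids it.

**Theorem 2.** *Let the classes be strings of $n=2^\ell$ bits, where $\ell\ge1$, and set $J=\ell+1$. Construction 5 below generates a string using importance-weighted binary problems of two kinds: predict the next bit from a prefix, and predict whether a prefix is real or generated. Let $\delta$ be the weighted mean absolute error of the estimated probabilities, pooled over problems and inputs. If $\delta\le1/(16J^2)$, then the law $\check p$ of the output satisfies*
$$\mathbb E_r\,\mathrm{TV}(p,\check p)\le24\,\delta,$$
*and the expected number of calls is at most $24n$. For every $\delta$, the error is at most $16J^2\delta$.*

### 2.2. Implications for UQ

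The inherent uncertainty of [1] is $1-\max_yp(y)$. Replacing $p$ by $\check p$ changes it by at most $\mathrm{TV}(p,\check p)$. Likewise, for every loss with values in $[0,1]$, the optimal decision under $\check p$ has excess risk at most $2\,\mathrm{TV}(p,\check p)$. The class-conditional densities are also recovered.

**Corollary 1.** *Let $\chi_j$ and $P_j$ be the true prevalences and densities, and let $Q=\sum_j\chi_jP_j$. Every classifier $B$ in Theorem 1 determines, together with $Q$, probability densities $\check P_j$ such that*
$$\sum_j\chi_j\|\check P_j-P_j\|_1\le2\,(C\,\mathbb E_r\mathrm{reg}_1+\varepsilon).$$

*Proof.* Write $\check p(j\mid r)Q(r)=\check\chi_j\check P_j(r)$ with $\check P_j$ a density. Then
$$\chi_j\|\check P_j-P_j\|_1\le\|\check\chi_j\check P_j-\chi_jP_j\|_1+|\check\chi_j-\chi_j|\le2\|\check\chi_j\check P_j-\chi_jP_j\|_1 .$$
The right side sums over $j$ to $2\,\mathbb E_rD_1(p,\check p)$. ∎

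The Bayes classifiers of the $\check P_j$ are monotone, self-consistent, and normalizable, since they come from actual densities. None of these properties is required of $B$.

## 3. Class-Switching Without Monotonicity

A Bayes classifier changes its answer once as a threshold increases. An arbitrary classifier may change it many times. The next lemma finds a switching point regardless. Its walk is the backtracking binary search of Feige et al. [11] (see also [12]), and its last step is the sorting device of [2].

**Lemma 1.** *Let $N=2^d\ge2$, and let $m\ge6d$ be a multiple of $3$. There is a deterministic procedure of cost $O(m)$ that asks $m$ questions "is the target at least $j$?", with $1\le j\le N-1$. Whatever the answers, it has the following properties.*

*I. If some $x^\star\in\{0,\dots,N-1\}$ is contradicted by at most $m/12$ answers, the procedure identifies $x^\star$.*

*II. It always returns a **switching point** $x\in\{0,\dots,N-1\}$. If $x\ge2$, more than $m/24$ questions with $j\ge x-1$ were answered yes. If $x\le N-2$, more than $m/24$ questions with $j\le x+1$ were answered no.*

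*Proof.* Take the tree of dyadic intervals of $\{0,\dots,N-1\}$, and hang below each leaf an infinite path of copies of it. Walk from the root for $T=m/3$ rounds. In each round, ask about the two boundaries and the midpoint of the current interval. If the answers place the target outside the interval, move to the parent. Otherwise move to the indicated child. Unneeded questions (boundaries $0$ and $N$, or the midpoint of a singleton) are replaced by $j=1$, and the walk ignores their answers.

Consider the distance to the copy of $x^\star$ at depth $2T$. A round with no answer contradicting $x^\star$ lowers it by one. Any other round raises it by at most one. With at most $T/4$ contradictions, it falls by at least $T/2\ge d$, so the walk ends at $x^\star$ or one of its copies. This proves I. It also shows that at most one value has $m/12$ or fewer contradictions.

Let $f_+(x)$ count the yes answers with $j>x$, and let $f_-(x)$ count the no answers with $j\le x$. Their sum counts the contradictions of $x$. The first is nonincreasing and the second is nondecreasing. Return the least $x$ with $f_+(x)\le f_-(x)$. If there are $Y$ yes answers, this is the $Y$th smallest threshold asked (or $0$ if $Y=0$), which can be selected in linear time.

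If $x\ge2$, one of $x-1,x-2$ has more than $m/12$ contradictions, and $f_+>f_-$ at both. Hence $f_+(x-2)>m/24$. If $x\le N-2$, the same argument at $x,x+1$ gives $f_-(x+1)>m/24$. ∎

**Corollary 2.** *For two classes, $O(\log N)$ hard classifications estimate $p(1)$ within $24\,\mathrm{reg}_1+1/N$.*

*Proof.* Use $m=6d$ equally weighted stages. To ask about $\theta=j/N$, keep examples of class $1$ with probability $1-\theta$ and those of class $0$ with probability $\theta$. This is a change of the affine prevalence of [1]. A wrong answer to "is $p(1)>\theta$?" contributes $|p(1)-\theta|$ to the regret of its stage. If $|x/N-p(1)|=\gamma+1/N$ with $\gamma>0$, Lemma 1 supplies more than $m/24$ stages with regret at least $\gamma$. ∎

## 4. Class-Switching with Exponentially Many Classes

Fix $\Lambda=2048$, $N=2^d\ge\max(K,96)$, and $m$ as in Lemma 1. Write $\mathrm{reg}=\mathrm{reg}_s$ and
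$$\xi=K/N+Ke^{-m/4608}.$$
We show that both errors in Theorem 1 are $\lesssim\mathrm{reg}+\xi$. Suitable $d,m=O(\log(K/\varepsilon))$ then give the theorem. The reduction has five phases. Each has weight $1/5$, shared equally among its stages.

### 4.1. Comparing All Classes with One Classifier

The basic stage separates data from uniform noise, as in noise-contrastive estimation [13]. It first hashes the classes, as in approximate counting and sketching [14, 15]. The additional feature is that each class chooses its own resolution.

**Construction 1 (Probe Stage).** Suppose each class $y$ holds a threshold $\theta(y)\in(0,4]$, determined by $B$ and a list $\omega$ of earlier random numbers. Draw $h=(h_1,h_2)$ and $U$ with independent uniform coordinates in $[0,1)$. The **window** $W_y$ is the arc of $\mathbb R/\mathbb Z$ that starts at $h_1y+h_2$ and has length $\theta(y)/\Lambda$. The **probe** of $y$ is
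$$u_y=h_1y+h_2+U\theta(y)/\Lambda \pmod 1 .$$
Given an example of class $y$, emit $((\omega,h,u_y),1)$ with probability $1/(1+\Lambda)$. Otherwise emit $((\omega,h,u),0)$, with $u$ uniform on the circle. The feature does not contain $U$.

Define
$$S(u)=\sum_z\frac{p(z)}{\theta(z)}\,\mathbb I[u\in W_z],\qquad I_y=S(u_y)-\frac{p(y)}{\theta(y)}\ge0 .$$
We call $I_y$ the **interference**. When it vanishes, part I below says that the Bayes classifier at $u_y$ answers the question "is $p(y)>\theta(y)$?"

**Lemma 2.** *Conditionally on $\omega$:*

*I. We have $\eta=S/(1+S)$, so a wrong answer has margin $|S-1|/(S+1)$.*

*II. For $z\ne y$, we have $\Pr[u_y\in W_z]=\theta(z)/\Lambda$. Hence $\mathbb E I_y\le1/\Lambda$. For uniform $u$, we have $\mathbb E S(u)=1/\Lambda$.*

*III. Let $F$ be a set of pairs $(h,u)$ with Lebesgue measure $|F|$. The classes with $\Pr[(h,u_y)\in F]\ge|F|+1/8$ satisfy $\sum\theta(y)\le64\Lambda|F|$.*

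*Proof.* Given $h$, the positive and negative examples have densities $\Lambda S/(1+\Lambda)$ and $\Lambda/(1+\Lambda)$. This proves I. For distinct integers $y,z$, the starting points of $W_y$ and $W_z$ are independent and uniform, which proves II.

For III, put $w_y=\theta(y)/\Lambda$ and $\psi_y(h,u)=\mathbb I[u\in W_y]-w_y$. Pairwise independence makes the $\psi_y$ orthogonal, and $\|\psi_y\|_2^2\le w_y$. For the classes in question, $\langle\mathbb I_F,\psi_y\rangle\ge w_y/8$. Bessel's inequality gives $\sum w_y/64\le|F|$. ∎

A **search** consists of $m$ probe stages. Every class runs its own copy of Lemma 1, sets its threshold according to its current question, and takes $B(\omega,h,u_y)$ as the answer. After each stage, $(h,U)$ is appended to $\omega$. Following one class through a search costs $O(m)$ and requires no information about other classes.

Two estimates will be used repeatedly. In a given phase, let $Z(y)$ be the average of $M^s$ over the features queried on behalf of $y$. For $y\sim p$, such a feature will always have the law of a training feature of its stage, conditioned on an event of probability at least $1/(1+8\Lambda)$. Therefore
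$$\sum_yp(y)\,\mathbb E Z(y)\lesssim\mathrm{reg}. \tag{1}$$
Next, call a stage **noisy** for $y$ if $I_y$ exceeds a stated tolerance. If each stage is noisy with conditional probability at most $1/96$ given the past, the Azuma–Hoeffding inequality yields
$$\Pr[\text{more than } m/48 \text{ stages are noisy for } y]\le e^{-m/4608}. \tag{2}$$

**Construction 2 (Phase 1).** Run a search in which question $j$ uses the threshold $j/N$. If $y$ has switching point $x$, set $q(y)=\max(x,1)/N$.

Call $y$ **located** if $p(y)/3\le q(y)\le3p(y)$. Let $\beta$ be the total probability of the unlocated classes. Both $q$ and $\beta$ are functions of the list $\omega_1$ of random numbers of Phase 1.

**Lemma 3.** $\mathbb E\beta\lesssim\mathrm{reg}+\xi$.

*Proof.* Classes with $p(y)<6/N$ have total probability at most $6K/N$. Consider any other class. Use the tolerance $1/4$, so that a stage is noisy with probability at most $4/\Lambda$. Suppose at most $m/48$ stages are noisy.

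If $q(y)>3p(y)$, then $x\ge2$ and $(x-1)/N\ge2p(y)$. By Lemma 1, more than $m/48$ stages that are not noisy answered yes at thresholds of at least $2p(y)$. At those stages $S\le3/4$, so $M\ge1/7$.

If $q(y)<p(y)/3$, then $x\le N-2$ and $(x+1)/N\le p(y)/2$. More than $m/24$ stages answered no with $S\ge2$, so $M\ge1/3$ there.

In either case $Z(y)\ge1/(48\cdot49)$. Markov's inequality, (1), and (2) finish the proof. ∎

### 4.2. Evaluating Probabilities

Two tasks remain for the evaluator. It must refine $q$ on the located classes. It must also suppress the unlocated ones, whose estimates could have a large sum even though their true probability is small.

**Construction 3 (Phases 2 and 3).** In Phase 2, run a search starting from $\omega=\omega_1$, in which question $j$ uses the threshold $(4j/N)\,q(y)$. If $y$ has switching point $x$, set $\lambda(y)=4x/N$.

Phase 3 is a single probe stage with $\omega=\omega_1$ and $\theta(y)=q(y)/6$. The evaluator calls it at $m$ independent probes $(h,u_y)$. It also calls it at $m$ independent **controls** $(h,u)$ with $u$ uniform. It keeps $y$ if the probes receive at least $m/2$ more yes answers than the controls. It returns $\hat p(y)=\lambda(y)q(y)$ if $y$ is kept, and $0$ otherwise.

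*Proof of Theorem 1.I.* We bound four contributions to $\mathbb E D_s(p,\hat p)$.

*Located classes that are kept.* Use the tolerance $\beta$ in Phase 2. The windows of located classes have total length at most $12/\Lambda$. The interference from unlocated classes has mean at most $\beta/\Lambda$. By Lemma 2, a stage is noisy with probability at most $13/\Lambda<1/96$, so (2) applies.

Let $y$ be located, with at most $m/48$ noisy stages. Put $\lambda^\star=p(y)/q(y)\in[1/3,3]$, and suppose $\gamma=|\lambda(y)-\lambda^\star|-4/N$ exceeds $4\beta$.

- If $\lambda(y)>\lambda^\star$, Lemma 1 gives more than $m/48$ yes answers at stages with $S\le\lambda^\star/(\lambda^\star+\gamma)+\beta\le1-\gamma/4+\beta$. These have $M\ge(\gamma-4\beta)/8$.
- If $\lambda(y)<\lambda^\star$, it gives more than $m/24$ no answers with $S\ge\lambda^\star/(\lambda^\star-\gamma)$. These have $M\ge\gamma/6$.

Thus, whether or not $\gamma>4\beta$,
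$$|\lambda(y)-\lambda^\star|^s\lesssim Z(y)+\beta+1/N .$$
The summand of $D_s$ at $y$ is at most $9p(y)|\lambda(y)-\lambda^\star|^s$, and $|\lambda(y)-\lambda^\star|\le4$ always. By (1), (2), and Lemma 3, the total is $\lesssim\mathrm{reg}+\xi$.

*Located classes that are dropped.* Condition on $\omega_1$. In Phase 3, let $a(y)$ and $a_0$ be the probabilities of yes for a probe and for a control. Let $F=\{(h,u):B=1,\ S\le1/2\}$. Since $M\ge1/3$ on $F$ and negative examples are uniform,
$$\mathbb E|F|\lesssim\mathrm{reg},\qquad |F|\le a_0\le|F|+2/\Lambda . \tag{3}$$
A dropped class has more than $m/4$ probes answered no, or more than $m/4$ controls answered yes. The first event has probability at most $4(1-a(y))$. For located $y$ we have $S(u_y)\ge2$, so every no has $M\ge1/3$, and (1) bounds the contribution. The second event has probability at most $10|F|+e^{-m/32}$. Indeed, if $|F|\le1/10$, then $a_0\le1/8$ and Hoeffding's inequality applies. The expected probability of the dropped located classes is therefore $\lesssim\mathrm{reg}+\xi$.

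*Unlocated classes with $q(y)\le24p(y)$.* Here $\hat p(y)\le96p(y)$, so the contribution is at most $97\beta$.

*Classes with $q(y)>24p(y)$.* Their true probability is at most $\beta$, so it suffices to bound the sum of $4q(y)$ over those that are kept. If $a(y)-a_0\le1/4$, Hoeffding's inequality shows that $y$ is kept with probability at most $e^{-m/16}$. Such classes contribute $\lesssim\xi$.

For the others, note that $p(y)/\theta(y)<1/4$. Hence $S(u_y)>1/2$ with probability at most $4/\Lambda$, and
$$\Pr[(h,u_y)\in F]\ge a(y)-4/\Lambda\ge|F|+1/8 .$$
By Lemma 2.III, their values $q(y)$ sum to at most $384\Lambda|F|$. Now apply (3). ∎

### 4.3. Sampling

To sample, we draw a point of the circle and ask which class produced it. Inverting a hash of the appropriate length is an idea of Impagliazzo and Levin [16]. We correct the resulting bias by rejection with a discriminator, as in [17].

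**Construction 4 (Phases 4 and 5).** In Phase 4, use the thresholds $\theta=q$ and one seed $h$ for all $m$ stages. For a point $(h,u)$, run Lemma 1 with the questions "is the class at least $j$?" At each stage the answer is $B(\omega_1,h,u)$. An example of class $y$ is converted to $((\omega_1,h,u_y),\mathbb I[y\ge j])$, where $j$ is the current question of the point $(h,u_y)$. If the walk ends at a leaf or one of its copies, call that value the **owner** of $(h,u)$.

A **proposal** draws $(h,u)$ uniformly. It returns the owner $y$ if this is a class and $u\in W_y$, and otherwise returns nothing. Given $\omega_1$, it returns $y$ with probability
$$\pi(y)=o(y)\,q(y)/\Lambda,\qquad o(y)=\Pr[\text{the owner of }(h,u_y)\text{ is }y].$$

In Phase 5, each class $y$ runs Lemma 1 with thresholds $\lambda_j=8j/N$ and answers $B(\omega_1,y)$. Given an example of class $y$, emit $((\omega_1,y),1)$ with probability $1/(1+8\Lambda)$. Otherwise make a proposal. If it returns $z$, emit $((\omega_1,z),0)$ with probability $\lambda_j/8$, where $j$ is the current question of $z$. If $y$ has switching point $x$, set $\rho(y)=8x/N$, and reset $\rho(y)$ to $0$ if it is below $1/6$.

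A **trial** draws a fresh $\omega_1$, makes a proposal $y$, and accepts it with probability $\rho(y)/8$.

*Proof of Theorem 1.II and III.* Suppose $y$ is located and $I_y\le1/9$ in Phase 4. The posterior probability of $y$ given $(\omega_1,h,u_y)$ is then at least $3/4$. Every answer that contradicts $y$ has $M\ge1/2$. By Lemma 1.I, located classes satisfy
$$1-o(y)\le9/\Lambda+48\,\mathbb E[Z(y)\mid\omega_1].$$
Call $y$ **covered** if it is located and $o(y)\ge1/2$. By (1) and Lemma 3, the uncovered classes have expected total probability $\lesssim\mathrm{reg}+\xi$.

Put $\tilde p=\Lambda\pi\rho$. Classes with $\pi(y)=0$ are uncovered and have $\tilde p(y)=0$. For the rest, let $\rho^\star=p(y)/(\Lambda\pi(y))$. Given $\omega_1$, the positive and negative masses at the Phase 5 feature of $y$ are
$$\frac{p(y)}{1+8\Lambda}\quad\text{and}\quad\frac{\Lambda\pi(y)\lambda_j}{1+8\Lambda}.$$
A wrong answer therefore has margin $|\lambda_j-\rho^\star|/(\lambda_j+\rho^\star)$. There are three cases.

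- If $y$ is covered, then $\rho^\star\in[1/3,6]$. An error of $8/N+\gamma$ before the reset forces more than $m/24$ answers with $M\ge\gamma/14$. The reset at most doubles the error. The summand of $D_s(p,\tilde p)$ is thus $\lesssim p(y)(Z(y)+1/N)$.
- If $y$ is uncovered and $\rho^\star\ge1/24$, then $\tilde p(y)\le192p(y)$.
- If $\rho^\star<1/24$ and $\rho(y)\ne0$, more than $m/24$ stages answered yes with $\lambda_j\ge1/6-8/N\ge1/12$. Each has $M\ge1/3$ at a feature of mass $\gtrsim\pi(y)$. The expected sum of $\tilde p(y)$ over these classes is $\lesssim\mathrm{reg}$.

Let $P=\mathbb E_{\omega_1}\tilde p$. By convexity, $D:=D_s(p,P)\lesssim\mathrm{reg}+\xi$. A trial returns $y$ with probability $P(y)/(8\Lambda)$. Hence $\check p=P/\tau$, where $\tau=\sum_yP(y)$.

Merging all classes gives $|1-\tau|^s/(1+\tau)^{s-1}\le D$. If $D<1/6$, this forces $1/2<\tau<2$ and $|1-\tau|^s\le3D$. A trial then succeeds with probability at least $1/(16\Lambda)$. Moreover,
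$$p+\check p\ge(p+P)/2,\qquad |p-\check p|\le|p-P|+2|1-\tau|P,$$
so $D_s(p,\check p)\lesssim D$. If $D\ge1/6$, then $D_s(p,\check p)\le2\le12D$. Choosing the constants so that also $C\,\mathrm{reg}+\varepsilon\ge12D$ proves II.

Finally, each operation follows a bounded number of classes or points through a bounded number of phases. Its cost is $O(m)$, which proves III. ∎

### 4.4. Determining What Can (and Cannot) Be Improved

**Proposition 1.** *The following hold for every reduction.*

*I. For any $p,p'$, some classifier has zero regret under $p'$ and $\mathrm{reg}_s\le3D_s(p,p')$ under $p$.*

*II. An evaluator that satisfies Theorem 1.I for $s=1$ with at most $m$ calls has*
$$2^m\ge\max\left\{\frac{(1-\varepsilon)K}{1+C+\varepsilon},\ \frac1{4\varepsilon}\right\}.$$

*III. If the output is a distribution with $\mathrm{TV}\le C'\mathrm{reg}_1+\varepsilon$ for all $p$ and $B$, then $C'\ge2(1-1/K-\varepsilon)$.*

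Part I says that a classifier can be perfect for $p'$ and still have regret at most $\delta$ throughout the $D_s$-ball of radius $\delta/3$ about $p'$. No reduction, at any cost, can therefore locate $p$ more finely than this ball.

*Proof.* I. Choose $B$ stage by stage to be Bayes optimal under $p'$. With $B$ fixed, the reduction is a Markov kernel from $y$ to $(\phi,b)$. Let $f_b$ and $f_b'$ be the resulting densities under $p$ and $p'$. Put $f=f_0+f_1$, $f'=f_0'+f_1'$, and $\Delta=\sum_b|f_b-f_b'|$. Where $B$ errs under $p$, we have $|f_1-f_0|\le\min(\Delta,f)$. Since $f+f'\le3\max(\Delta,f)$,
$$fM^s\le\frac{\min(\Delta,f)^s}{f^{s-1}}\le\frac{3\Delta^s}{(f+f')^{s-1}}\le3\sum_b\frac{|f_b-f_b'|^s}{(f_b+f_b')^{s-1}} .$$
Integrate and use data processing.

II. Let $B_y$ have zero regret for the point mass at $y$, so that $\mathbb E\hat p(y)\ge1-\varepsilon$ under $B_y$. Partition the features according to $(B_0(\phi),\dots,B_{K-1}(\phi))$, and let $B$ be an independent fair bit on each cell. Any run under $B_y$ is reproduced by $B$ with probability at least $2^{-m}$. Hence $\mathbb E\sum_y\hat p(y)\ge K2^{-m}(1-\varepsilon)$. The guarantee bounds this sum by $1+C+\varepsilon$.

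Next, for fixed random choices, $\hat p(0)$ has at most $2^m$ possible values. A uniform $p(0)\in[0,1]$ has mean distance at least $2^{-m}/4$ from any such set. At zero regret, the mean error must be at most $\varepsilon$.

III. Let $B$ be an independent fair bit on each stage, and let $p$ be a uniformly random point mass. The expected error rate is $1/2$, so the expected regret is at most $1/2$. The output is independent of $p$, so its expected total variation error is $1-1/K$. ∎

## 5. Natural Binary Problems in Two Settings

### 5.1. Strings: Generation Without Compounding Errors

We now prove Theorem 2. The hierarchy of checks and rewinds comes from interactive coding [18]. The matching rule is the maximal coupling used in speculative decoding [19], and refitting on missed data appears in [20]. In our setting the true probabilities are unavailable, and the checks are as unreliable as the predictions.

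Two strings pass independently through the same procedure. A **real** string always writes the bits of its class $y\sim p$. A **generated** string writes random bits. The procedure has distinct **sites**, each with a weight and an estimator $g(v)\in[0,1]$ of the current prefix $v$. Let $\nu(v)$ and $\mu(v)$ be the probabilities that the real and generated strings reach a given site with prefix $v$. We call $\|\nu-\mu\|_1$ the **mismatch** and $\|\nu+\mu\|_1$ the **mass**. There are two kinds of site.

- A **next-bit site** is trained on the real strings that reach it, with $\eta(v)$ the conditional probability that the next bit is $1$. A generated string appends $1$ with probability $g(v)$, and $0$ otherwise. The error of the site is $E=\sum_v\nu(v)|g(v)-\eta(v)|$.
- A **comparison** is trained to tell real from generated prefixes, so $\eta=\nu/(\nu+\mu)$. Its error is $E=\sum_v(\nu+\mu)(v)\,|g(v)-\eta(v)|$. A real string is declared **matched** with probability $\min\{1,(1-g)/g\}$, and a generated string with probability $\min\{1,g/(1-g)\}$.

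**Lemma 4.** *After a comparison, the matched strings have mismatch at most $2E$. The unmatched strings have mass at most $\|\nu-\mu\|_1+2E$.*

*Proof.* Consider a prefix with $g\ge1/2$; the other case is symmetric. The matched probabilities are $\nu(1-g)/g$ and $\mu$. They differ by $(\nu+\mu)|g-\eta|/g\le2(\nu+\mu)|g-\eta|$. The unmatched mass is $\nu-\nu(1-g)/g$, which exceeds $|\nu-\mu|$ by at most this difference. Sum over prefixes. ∎

**Construction 5.** A **block** of level $k$ appends $2^k$ bits. A block of level $0$ is a next-bit site of weight $1$. A block of level $k\ge1$ has four steps.

1. Make a comparison of weight $2^k$. Unmatched strings finish the block at once. A real string appends its true bits, and a generated string appends zeros.
2. Matched strings run two consecutive blocks of level $k-1$.
3. Make a second comparison of weight $2^k$. Matched strings finish the block.
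4. Unmatched strings erase their last $2^k$ bits, run two new blocks of level $k-1$, and finish.

The whole procedure makes up to $J$ attempts. Each starts from the empty string, runs a new block of level $\ell$, and makes a comparison of weight $Jn$. Matched strings stop, and unmatched strings go on to the next attempt. After the last attempt all strings stop.

The sites can be trained in their order of execution. Let $L$ be the sum over sites of weight times error, and let $W$ be the expected total weight of the training examples. The quantity in Theorem 2 is $\delta=\mathbb E_rL/\mathbb E_rW$. For a block $\mathcal B$, let $L(\mathcal B)$ be the part of $L$ that comes from sites inside it.

**Lemma 5.** *A block $\mathcal B$ of level $k$ increases the mismatch by at most $4L(\mathcal B)/2^k$. If $k\ge1$, the mass that enters its step 4 is at most $8L(\mathcal B)/2^k$.*

*Proof.* A next-bit site increases the mismatch by at most twice its error, which settles $k=0$. For $k\ge1$, let $E_1,E_2$ be the errors of the two comparisons, and put $E=E_1+E_2$. Let $L_1,L_2$ be the weighted errors inside steps 2 and 4, so that $L(\mathcal B)=2^kE+L_1+L_2$. Put $d_i=8L_i/2^k$, and let $e$ be the incoming mismatch.

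By Lemma 4, the strings that leave at step 1 have mass at most $e+2E_1$, and those that continue have mismatch at most $2E_1$. By induction, the latter reach step 3 with mismatch at most $2E_1+d_1$. The strings that leave at step 3 have mismatch at most $2E_2$. Those that enter step 4 have mass at most $2E+d_1$, which proves the second claim.

After erasure, the measures entering step 4 equal the measures matched at step 1 minus the truncations of those matched at step 3. Their mismatch is therefore at most $2E$. By induction, they finish with mismatch at most $2E+d_2$. Their mismatch also cannot exceed their mass, so it is at most
$$2E+\min(d_1,d_2)\le2E+(d_1+d_2)/2 .$$
Adding the three groups gives $e+4E+4(L_1+L_2)/2^k=e+4L(\mathcal B)/2^k$. ∎

The minimum in this proof is what stops errors from compounding. Mismatch created inside the sub-blocks survives only if it is paid for in both passes, and this offsets the doubling of the block length.

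*Proof of Theorem 2.* Let $E$ be the total error of the $J$ outer comparisons. Let $L_i$ be the weighted error of the block in attempt $i$, so that $L=JnE+\sum_iL_i$. The mismatch entering an attempt is at most twice the error of the preceding outer comparisons. By Lemmas 4 and 5, the mass $m_i$ left unmatched by attempt $i$ satisfies
$$m_i\le2E+4L_i/n .$$
The $m_i$ are nonincreasing, and the real string always ends with law $p$. Therefore
$$\|p-\check p\|_1\le2E+m_J\le2E+\frac1J\sum_im_i\le\frac{4L}{Jn}. \tag{4}$$

It remains to bound $W$. The total mass entering the attempts is at most $A=2+4L/n$. A string that passes through a level-$k$ block without any step 4 collects weight at most $(2k+1)2^k$. Such passes, together with the outer comparisons, contribute at most $3JnA$.

Charge every other visit to the innermost step 4 that contains it. By Lemma 5, step 4 of a level-$k$ block $\mathcal B$ is charged at most
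$$(2k-1)2^k\cdot8L(\mathcal B)/2^k=8(2k-1)L(\mathcal B).$$
Blocks of equal level have disjoint sites, so these charges total at most $8\ell^2L$. Since $\ell\ge1$,
$$W\le6Jn+(12J+8\ell^2)L\le6Jn+8J^2L. \tag{5}$$
Average over $r$. If $\delta\le1/(16J^2)$, then (5) gives $\mathbb E_rW\le12Jn$, and hence $\mathbb E_rL\le12Jn\delta$. By (4), $\mathbb E_r\mathrm{TV}(p,\check p)\le24\delta$. For larger $\delta$, the bound $16J^2\delta$ is trivial.

Calls are counted in the same way. A pass through a level-$k$ block without any step 4 makes at most $3\cdot2^k-2$ calls. The expected total for a given $r$ is thus at most $3nA+24\ell L\le6n+24JL$. Below the threshold, $\mathbb E_rL\le3n/(4J)$, which gives $24n$. ∎

**Remark 1.** Hard classifiers suffice here too. Applying Corollary 2 at each site and prefix gives $\delta\le24R+1/N$, where $R$ is the correspondingly weighted excess error rate. The number of calls grows by a factor $O(\log N)$.

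### 5.2. Pairwise Classifiers Revisited

When time polynomial in $K$ is acceptable, the pairwise classifiers of [1] attain the best possible constant as $K\to\infty$. The argument is a multiplicative-weights calculation of the kind used in [21, 22].

**Proposition 2.** *For $T\ge4\ln K$, there is a reduction with $T$ stages of pairwise problems whose output $\bar p$ satisfies*
$$\mathrm{TV}(p,\bar p)\le2\,\mathrm{reg}_1+2\sqrt{(\ln K)/T}.$$

*Proof.* Let $p_1$ be uniform, and weight the stages equally. At stage $t$, draw $z\sim p_t$, present $y$ and $z$ in random order, and ask whether the true class came first. On the pair $(j,k)$, the Bayes rule is the pairwise classifier of [1] at affine prevalence proportional to $(\chi_jp_t(k),\chi_kp_t(j))$.

Write the answers as $\sigma_{jk}=\pm1$, put $\kappa=\sqrt{(\ln K)/T}$, and define
$$G_t(j)=\tfrac12\sum_kp_t(k)(\sigma_{jk}-\sigma_{kj}),\qquad p_{t+1}(j)=p_t(j)\,(1+\kappa G_t(j)).$$
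Antisymmetry makes $p_{t+1}$ a distribution. With $\Delta_{jk}=\tfrac12(p(j)p_t(k)-p_t(j)p(k))$, twice the regret of the stage equals
$$\sum_{j,k}(|\Delta_{jk}|-\sigma_{jk}\Delta_{jk})\ge\mathrm{TV}(p,p_t)-\langle p,G_t\rangle .$$
We have $p_{T+1}(j)\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\sum_tG_t(j)\le2\kappa T$ for every $j$. Take $\bar p=T^{-1}\sum_{t\le T}p_t$ and use convexity. ∎

By Proposition 1.III, no reduction has a constant below $2$ uniformly in $K$ and $\varepsilon$.

## 6. Discussion

### 6.1. On Generative and Discriminative Learning

Reference [1] argues that Bayes classifiers and probability models contain the same information. Theorem 1 and Proposition 1.I make this equivalence quantitative for imperfect classifiers. Excess classification error corresponds to total variation, and excess squared loss corresponds to squared Hellinger distance. Because the cost is logarithmic in $K$, the "class" may be any object with a short binary description. In particular, one may exchange the roles of input and class, and sample discretized inputs from $\Pr[r\mid y]$.

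### 6.2. On Compounding Errors

Compounding is a familiar obstacle in imitation learning [23]. Bounds that do not depend on the length are known when the *total* excess log loss is small [24]. Theorem 2 assumes only a small *average* error. Backtracking has also been used with approximate counts [25], learned backspace actions [26], and imperfect value functions [27]. Construction 5 combines a linear number of calls with a constant amplification factor, and it needs no expert to label generated prefixes.

### 6.3. Limitations and Open Directions

The constant in Theorem 1 is large, and we have not optimized it. Its hashed problems may be harder for a practical learner than the original task. The problems in Theorem 2 are more conventional, but there are $O(n^2\log n)$ sites, and each depends on the estimators before it. Neither theorem addresses finite samples.

Two questions remain open. The first is whether prefix-based problems admit a constant threshold in place of $1/\log^2n$. The second is whether the constant $2$ of Proposition 2 can be approached in logarithmic time.
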